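\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newenvironment{Proof}{\par\noindent\textbf{\textit{Proof.}}}{\hfill$\square$\par\medskip}

\title{Shadow paths determine the complexity of\\ misspecified contextual optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
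\maketitle

\begin{abstract}
We study how much computation is needed to match the decisions of the best linear cost predictor when the true costs depend on the context in an arbitrary way. For Gaussian contexts, we answer this question for every compact convex feasible region $W$ in the statistical query model. The answer depends only on the shadow paths of $W$, that is, on the optimal solutions along lines of cost vectors. With $k$ features and a budget of $k^D$, the smallest achievable excess cost equals the modulus of smoothness of these paths at scale $D^{-1/2}$, up to a factor $O(\sqrt{\log D})$ that does not depend on $W$ or on its dimension. For a polytope and small $\varepsilon$, the logarithm disappears: an $\varepsilon$-optimal predictor costs $k^{\Theta(\Lambda^2/\varepsilon^2)}$, where $\Lambda$ is the length of the longest shadow path. We deduce a necessary and sufficient condition for a family of decision problems to have a polynomial approximation scheme under misspecification. Ranking, subset selection and spanning trees satisfy it. Routing, the fractional knapsack and one convex body in $\R^3$ do not.
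\end{abstract}

\section{Introduction}\label{sec1}
\subsection{Problem overview}
In contextual linear optimization, a decision maker sees a context $x\in\R^k$, picks $w$ in a compact convex set $W\subset\R^d$, and pays $c^\top w$. The cost vector $c$ is revealed only afterwards, and the law $P$ of $(x,c)$ is known only through data. For instance, $w$ may be a route, $c$ the travel times on the roads, and $x$ a list of sensor readings. The predict-then-optimize approach fits a matrix $\Theta\in\R^{d\times k}$ and plays an element of $W^\star(\Theta x)$, where $W^\star(\tilde c)=\arg\min_{w\in W}\tilde c^\top w$. Following \citet{BZAO}, we write the target loss and its best-in-class value as
\[
\ell_P(\Theta)=\E\Big(\max_{w\in W^\star(\Theta x)}c^\top w\Big),\qquad \beta^\star=\inf_\Theta \ell_P(\Theta).
\]

When $\mu(x)=\E(c\mid x)$ is not linear, standard training methods can converge to a predictor whose loss is far above $\beta^\star$. \citet{BZAO} ask for a tractable procedure that reaches $\beta^\star$ at any level of misspecification, for a general bounded convex $W$. They introduce the CILO loss, whose nonzero minimizers minimize $\ell_P$, and show that its stationary points are global minima. However, the zero predictor is always such a minimum, and their analysis does not bound the time needed to find a useful one. Which feasible regions allow $\beta^\star$ to be approached in polynomial time, and with what exponent, has remained open.

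\subsection{Our focus and contributions}
We settle this question for Gaussian contexts and statistical query algorithms. Throughout, $\norm{\cdot}$ is the Euclidean norm, $R$ is the diameter of $W$, and $w(\tilde c)\in W^\star(\tilde c)$ is the output of a measurable optimization oracle. The letters $C,\kappa$ denote positive absolute constants that may change from line to line.

\begin{Assumption}\label{ass}
$W$ lies in the unit ball, $x\sim\mathcal N(0,I_k)$ with $k\ge2$, $c\in[-1,1]^d$, and $\norm{\mu(x)}\le1$.
\end{Assumption}
The bounds on $W$ and $\mu$ are Assumptions 2 and 3 of \citet{BZAO} after scaling. Nothing else is assumed about $\mu$. A policy is a measurable map $\pi:\R^k\to W$, and its \emph{excess cost} is $\E(c^\top\pi(x))-\beta^\star$.

A \emph{statistical query} (SQ) of tolerance $\nu$ submits a function $\phi(x,c)\in[-1,1]$ and receives $\E\phi$ up to an adversarial error $\nu$ \citep{Kearns}. The model describes methods that use the data through approximate averages, such as regression and first-order minimization of an expected loss, convex or not. Computation between queries is unrestricted.

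\begin{Definition}\label{def:E}
For an integer $D\ge1$, let $\mathcal E_W(D)$ be the infimum of the numbers $\varepsilon$ with the following property. For all large $k$, some randomized algorithm making at most $k^D$ queries of tolerance $k^{-D}$ returns, for every $P$ satisfying Assumption \ref{ass} and with probability at least $2/3$, a policy of excess cost at most $\varepsilon$. The \emph{exponent} of $W$ at accuracy $\varepsilon$ is the least $D$ with $\mathcal E_W(D)\le\varepsilon$.
\end{Definition}

The exponent has little to do with the difficulty of optimizing over $W$.

\begin{Example}\label{ex1}
Let $W=d^{-1/2}\{w\in[0,1]^d:\sum_i m_iw_i=r\}$ with positive weights $m_i$ and an integer $r$. Linear optimization over $W$ amounts to sorting. If all weights equal $1$, the exponent is $O(\varepsilon^{-8}\log(1/\varepsilon))$ for every $d$. With two different weights, the exponent can exceed $d^2$ when $\varepsilon$ is a small absolute constant.
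\end{Example}

Our main result, Theorem \ref{main}, determines $\mathcal E_W(D)$ for every $W$ and every $D$ up to a factor $O(\sqrt{\log D})$. For polytopes and large $D$, it does so up to an absolute constant. The upper bounds come from algorithms that use samples and run in time $k^{O(D)}$ for fixed $W$, and for polytopes the algorithm returns a matrix $\Theta$. The lower bound covers all policies, whether or not they come from a linear predictor. Corollary \ref{dichotomy} then characterizes the families of feasible regions that have a polynomial approximation scheme.

\subsection{Quantifying the difficulty of a feasible region}
Call a matrix $\Theta$ with $d$ rows \emph{regular} if $W^\star(\Theta x)$ is a singleton for almost every $x$. A pair $(a,b)$ of cost vectors is regular if the matrix with columns $a,b$ is regular. Its \emph{shadow path} is
\[
\psi(\tau)=w(a+\tau b),\qquad \tau\in\R .
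\]
On a polytope, this is the path followed by the shadow-vertex simplex method \citep{GS}. We write $\Delta_h^2\psi(\tau)=\psi(\tau+h)-2\psi(\tau)+\psi(\tau-h)$.

\begin{Definition}\label{def:omega}
The \emph{shadow modulus} and the \emph{shadow length} of $W$ are
\[
\omega_W(s)=\sup_{\psi}\ \sup_{0<h\le s}\int_0^1\norm{\Delta_h^2\psi(\tau)}d\tau,\qquad
\Lambda(W)=\sup_\psi\ \sup_{\tau_0<\dots<\tau_m}\sum_{i=1}^m\norm{\psi(\tau_i)-\psi(\tau_{i-1})}.
\]
Here $\psi$ ranges over shadow paths, and the $\tau_i$ over points with a unique optimum. For a unit vector $e$, the directional modulus $\omega_W^e$ is defined with $|e^\top\Delta_h^2\psi|$ in place of the norm.
\end{Definition}
These quantities involve neither data nor contexts. The modulus is large at scale $s$ when the optimal decision can zigzag, with large swings, about $1/s$ times along a segment of cost vectors.

\subsection{Previous approaches to best-in-class learning}
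\paragraph{Decision-aware losses.}
The SPO+ loss of \citet{EG} is convex, but it need not be consistent under misspecification. The losses of \citet{HG} and \citet{BZAO} are designed for misspecified models and are not convex. Since binary classification is a special case, empirical minimization of $\ell_P$ is NP-hard \citep{EG}. That reduction does not distinguish between feasible regions, and it does not address well-behaved contexts.

\paragraph{Agnostic learning with Gaussian inputs.}
The case $W=[-1,1]$ is agnostic learning of halfspaces, where polynomial regression \citep{KKMS} has the optimal exponent $\Theta(\varepsilon^{-2})$. The work closest to ours is that of \citet{DKPZ}. They show that the SQ exponent of a Boolean class is its $L^1$ approximation degree, which must then be estimated class by class. Gaussian surface area gives upper bounds on this degree \citep{KOS,PSW}. \citet{TV} properly learn Boolean functions of $K$ halfspaces with exponent $O(K^2\varepsilon^{-2}\log(1/\varepsilon))$. A policy on a polytope is a function of one halfspace per edge direction, but the number of edge directions can be far larger than $\Lambda(W)$. For multiclass classification, \citet{DIM} give fully polynomial algorithms with guarantees weaker than $\beta^\star+\varepsilon$. To our knowledge, no earlier work gives matching bounds for general feasible regions or connects the exponent with parametric programming.

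\paragraph{Tools that we borrow.}
We use the Gaussian rotation argument of Maurey and Pisier, in the way of \citet{Kane}. Smoothing followed by truncation appears in \citet{PSW} and \citet{DK}. Our hard distributions combine duality with a hidden direction, as in \citet{DKS} and \citet{DKPZ}, and the counting argument is that of \citet{FGRVX}. For polytopes we use the polynomial smoothing operator of \citet{PTF} and the dimension reduction of \citet{DKKTZ}. The new step is to show that the same one-dimensional quantity controls both bounds, for every $W$ and at every scale.

\medskip
Section \ref{sec2} states the characterization. Section \ref{sec3} presents the algorithms and the lower bound. Section \ref{sec4} applies them to standard decision problems, and Section \ref{sec5} concludes. The longer proofs are in the appendix.

\section{Our approach}\label{sec2}
\subsection{Restricting $\ell_P$ to regular predictors}
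Write $f_\Theta(x)=w(\Theta x)$. If $\Theta$ is regular, then $\ell_P(\Theta)=\E(\mu^\top f_\Theta)$. The next lemma allows us to ignore ties.

\begin{Lemma}\label{regular}
Almost every matrix is regular, and $\beta^\star$ is the infimum of $\ell_P$ over regular matrices. If $\Theta$ is regular and $x,y$ are independent standard Gaussian vectors, then $(\Theta x,\Theta y)$ is almost surely a regular pair.
\end{Lemma}
\begin{Proof}
The support function of $W$ is differentiable almost everywhere, so almost every cost vector has a unique optimum. By Fubini's theorem, almost every matrix is regular. If $\Theta_j\to\Theta$, every limit of optimal solutions for $\Theta_jx$ is optimal for $\Theta x$. The reverse Fatou lemma gives $\limsup_j\ell_P(\Theta_j)\le\ell_P(\Theta)$, which proves the claim about $\beta^\star$. Finally, for each $z\in\R^2\setminus\{0\}$ the vector $z_1x+z_2y$ has a density, so $W^\star(z_1\Theta x+z_2\Theta y)$ is almost surely a singleton. We conclude by Fubini's theorem again.
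\end{Proof}

Shadow paths are closed under the changes of variable $\tau\mapsto\alpha\tau+\alpha'$ with $\alpha\neq0$. In particular, $[0,1]$ can be replaced by any unit interval in Definition \ref{def:omega}.

\begin{Lemma}\label{basic}
The following properties hold.
\begin{enumerate}
\item[(i)] $\omega_W$ is nondecreasing, and $\omega_W(\theta s)\ge\theta\,\omega_W(s)$ for $0<\theta\le1$.
\item[(ii)] $R\min(s,1)\le\omega_W(s)\le2s\Lambda(W)$, and $\Lambda(W)\ge R$.
\item[(iii)] If $W$ is a polytope, then $\Lambda(W)<\infty$ and $\omega_W(s)=2s\Lambda(W)$ for all small $s$.
\item[(iv)] $\omega_W$ is unchanged if we allow all pairs with a unique optimum for almost every $\tau\in[-h,1+h]$.
\end{enumerate}
Parts (i) and (iv) remain true for any seminorm in place of $\norm{\cdot}$.
\end{Lemma}
\begin{Proof}
For (i), replace $\psi(\tau)$ by $\psi(\tau/\theta)$ and $h$ by $\theta h$, and integrate over $[0,\theta]$.

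For (ii), we may assume $R>0$. Let $b$ be the difference of the endpoints of a diameter. These endpoints are the unique optima for $\pm b$, so the path of $(-b/2,b)$ has one jump, of size $R$, at $\tau=1/2$. An isolated jump of size $J$ makes $\norm{\Delta_h^2\psi}=J$ within distance $h$ of the jump. This gives both lower bounds. The upper bound follows from
\[
\int_\R\norm{\psi(\tau+h)-\psi(\tau)}d\tau=\int_0^h\sum_{i\in\mathbb Z}\norm{\psi(\tau+ih+h)-\psi(\tau+ih)}d\tau\le h\Lambda(W).
\]

For (iii), each vertex is optimal on an interval of values of $\tau$. There are thus finitely many possible vertex sequences, and a longest path exists. Rescale it so that its jumps lie in $(0,1)$. For small $h$, they contribute $2h\Lambda(W)$ in total.

For (iv), approximate the pair by regular pairs. The paths converge wherever the optimum is unique, so the integrals converge by bounded convergence.
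\end{Proof}

\subsection{The characterization}
\begin{Theorem}\label{main}
For every $d$, every compact convex subset $W$ of the unit ball of $\R^d$, and every $D\ge2$,
\[
\kappa\,\omega_W(D^{-1/2})\ \le\ \mathcal E_W(D)\ \le\ C\sqrt{\log D}\;\omega_W(D^{-1/2}).
\]
If $W$ is a polytope, then for all $D\ge D_0(W)$,
\[
\kappa\,\frac{\Lambda(W)}{\sqrt D}\ \le\ \mathcal E_W(D)\ \le\ C\,\frac{\Lambda(W)}{\sqrt D}.
\]
In particular, a polytope with at least two vertices has exponent $\Theta(\Lambda(W)^2/\varepsilon^2)$ for all $\varepsilon\le\varepsilon_0(W)$, with absolute implied constants.
\end{Theorem}

We prove the theorem at the end of Section \ref{sec3}. To apply it, we will often use the following consequence of the proof of Lemma \ref{basic}. If a path has jumps of size at least $J$ at the points $(i-\frac12)/m$, $1\le i\le m$, and no other variation, then
\begin{equation}\label{zigzag}
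\omega_W(s)\ge J\min(1,2ms).
\end{equation}
The same holds for $\omega_W^e$ when the jumps are measured along $e$.

\begin{Example}\label{ex2}
We return to Example \ref{ex1}. With unit weights, the optimum selects the $r$ cheapest items. Suppose that $j(\tau)$ items leave the selection between $\tau$ and $\tau+h$. As many items enter, so at least $j(\tau)^2$ pairs change order. Each pair changes order at most once along the line, hence $\int j(\tau)^2d\tau\le hd^2/2$. Since $\norm{\psi(\tau+h)-\psi(\tau)}^2=2j(\tau)/d$, H\"older's inequality gives $\omega_W(s)\le2(2s)^{1/4}$.

Now take $d=4M$, with $2M$ heavy items of weight $1$, $2M$ light items of weight $1/(2M)$, and $r=M+1$. Give the light items cost $0$, and give heavy item $i$ the cost $(-1)^i(\tau-\tau_i)$, where $\tau_i=(i-\frac12)/(2M)$. The number of items with negative cost alternates between $M$ and $M+1$. The optimum takes these items, together with all the light items in the first case and none in the second. If $e$ is the normalized indicator of the light items, then \eqref{zigzag} gives $\omega_W^e(s)\ge\min(1,ds)/\sqrt2$.
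\end{Example}

\section{Technical approach}\label{sec3}
Three difficulties arise in the proof of Theorem \ref{main}.

Firstly, $\Theta$ may have large rank, while a shadow path involves only two cost vectors. We show that the sensitivity of $f_\Theta$ to Gaussian noise is bounded by $\omega_W$, with no loss in the rank (Lemma \ref{rotation}).

Secondly, a path with a large modulus need not be hard to approximate by polynomials, since it may be smooth at the relevant scale. We use the fact that paths can be compressed to find one that is rough at exactly that scale (Lemma \ref{rough}).

Thirdly, our general policy does not come from a linear predictor, and its analysis loses a logarithm. For polytopes, a different smoothing operator removes both defects (Theorem \ref{proper}).

\subsection{Performance of a smoothed policy}
Let $H_\alpha$ be the orthonormal Hermite polynomials on $\R^k$, and let $\mu_\alpha=\E(cH_\alpha(x))\in\R^d$. There are at most $(k+1)^D$ indices with $|\alpha|\le D$. Both of our algorithms use the data only to compute estimates satisfying
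\begin{equation}\label{estimate}
\sum_{|\alpha|\le D}\norm{\hat\mu_\alpha-\mu_\alpha}^2\le\eta^2 ,
\end{equation}
where $\eta\in(0,1)$. By Markov's inequality, averages over $n\ge10d(k+1)^D/\eta^2$ samples achieve this with probability $9/10$. Alternatively, a query of tolerance $\nu$ to $\sqrt\nu\,c_iH_\alpha\mathbf 1\{|H_\alpha|\le\nu^{-1/2}\}$ gives one coordinate of $\mu_\alpha$ within $2\sqrt\nu$. So $d(k+1)^D$ queries of tolerance $\eta^2/(4d(k+1)^D)$ also suffice.

\begin{algorithm}[h]
\caption{Smoothed predict-then-optimize}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} degree $D$, scale $s\in(0,1]$, precision $\eta$. Set $\rho=(1+s^2)^{-1/2}$.
\STATE \textbf{Training:} compute estimates satisfying \eqref{estimate}, and set $q=\sum_{|\alpha|\le D}\rho^{|\alpha|}\hat\mu_\alpha H_\alpha$.
\STATE \textbf{Decision:} given $x$, draw $y\sim\mathcal N(0,I_k)$ and play $w\big(q(\rho(x+sy))\big)$.
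\end{algorithmic}
\end{algorithm}

Training does not involve $W$, and each decision needs one oracle call. Since $W$ is convex, averaging over $y$ gives a deterministic policy with the same expected cost.

\begin{Lemma}\label{rotation}
For regular $\Theta$, independent standard Gaussian vectors $x,y$, and $0<s\le1$,
\[
\E\norm{f_\Theta(x+sy)-2f_\Theta(x)+f_\Theta(x-sy)}\le C\omega_W(s).
\]
\end{Lemma}
The proof is in Appendix \ref{app:rotation}.

\begin{Theorem}\label{upper}
Under Assumption \ref{ass} and \eqref{estimate}, the excess cost of Algorithm \ref{alg} is at most
\[
C\omega_W(s)+R\big((1+s^2)^{-(D+1)/2}+\eta\big).
\]
\end{Theorem}
\begin{Proof}
The operator $Tg(x)=\E_y\,g(\rho(x+sy))$ is self-adjoint in Gaussian $L^2$ and multiplies $H_\alpha$ by $\rho^{|\alpha|}$. Hence $\E\norm{T\mu-q}\le\rho^{D+1}+\eta$, and the expected cost of the algorithm is $\E((T\mu)^\top w(q))$. Let $f=f_\Theta$ with $\Theta$ regular. Since $q^\top(w(q)-f)\le0$ pointwise,
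\[
\E\big((T\mu)^\top w(q)\big)\le\E\big((T\mu)^\top f\big)+R(\rho^{D+1}+\eta)
\le\ell_P(\Theta)+\E\norm{Tf-f}+R(\rho^{D+1}+\eta).
\]
Scaling a cost vector by $\rho$ does not change its optimum, and $y$ is symmetric. Thus $2(Tf-f)(x)$ is the average over $y$ of $f(x+sy)-2f(x)+f(x-sy)$. Lemmas \ref{rotation} and \ref{regular} finish the proof.
\end{Proof}

\subsection{A matching lower bound}
Let $\xi$ be uniform either on $\{-1,1\}^d$ or on $\{-e,e\}$ for a unit vector $e$. Put $\norm{u}_\xi=\E|\xi^\top u|$, and let $\omega^\xi$ and $R_\xi$ be the shadow modulus and the diameter of $W$ in this seminorm. In the first case $\norm{u}/2\le\norm{u}_\xi\le\norm{u}$ by Khintchine's inequality. In the second case $\omega^\xi=\omega_W^e$.

We write $\gamma$ for the standard Gaussian measure and for its density. For $\phi:\R\to\R$, let
\[
E_D(\phi)=\inf_{\deg p\le D}\int_\R|\phi-p|\,\gamma .
\]

\begin{Lemma}\label{rough}
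For every $D\ge1$ there is a regular pair $(a,b)$ such that, for all $r\in[1,2]$, the path $\psi_r(z)=w(ra+zb)$ satisfies
\[
\E_\xi\,E_D(\xi^\top\psi_r)\ge\kappa\,\omega^\xi(D^{-1/2}).
\]
Moreover, $\omega^\xi(s)\ge sR_\xi/2$ for $s\le1$.
\end{Lemma}
The proof is in Appendix \ref{app:rough}. Its idea is that shrinking the step by a factor $\theta$ multiplies the second differences of a smooth path by about $\theta^2$. By Lemma \ref{basic}(i), the modulus of $W$ keeps at least a fraction $\theta$ of its value. A nearly extremal path therefore cannot be smooth.

\begin{Theorem}\label{lower}
For every $D\ge1$ there is $k_0(D)$ such that the following holds for all $W$ and all $k\ge k_0(D)$. Consider a randomized algorithm making at most $\exp(k^{1/3})$ queries of tolerance $k^{-D}$. There are a distribution satisfying Assumption \ref{ass} and valid answers to the queries for which its excess cost is at least $\kappa\,\omega_W(D^{-1/2})$ with probability at least $2/3$.

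For any unit vector $e$, the same holds with $\omega_W^e$ in place of $\omega_W$ and with costs restricted to $c\in\{-e,e\}$.
\end{Theorem}
The proof is in Appendix \ref{app:lower}. The predictor that the algorithm fails to match is $\Theta x=x_1a+(v^\top x)b$, where only the direction $v$ is unknown. So predictors of rank two already account for the difficulty of the whole class.

\subsection{Returning a cost predictor}
\begin{Theorem}\label{proper}
Let $W$ be a polytope given by its $N$ vertices, and let $D\ge N^6$. Under Assumption \ref{ass}, from estimates satisfying \eqref{estimate} one can compute a regular matrix $\hat\Theta$ such that, with probability at least $9/10$,
\[
\ell_P(\hat\Theta)\le\beta^\star+C\,\frac{\Lambda(W)}{\sqrt D}+C\eta .
\]
The number of arithmetic operations is polynomial in $((k+1)^D,d,N,1/\eta)$, plus a term independent of $k$.
\end{Theorem}
The proof is in Appendix \ref{app:proper}. We can now combine the three theorems.

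\medskip\noindent\textbf{\textit{Proof of Theorem \ref{main}.}}
The lower bounds follow from Theorem \ref{lower} and Lemma \ref{basic}(iii). For fixed $d,\eta$ and large $k$, the budget in Definition \ref{def:E} gives \eqref{estimate} with degree $D-1$. Apply Theorem \ref{upper} with $s=\min(1,2\sqrt{\log D/D})$, and let $\eta\to0$. If $s<1$, then $(1+s^2)^{-D/2}\le e^{-s^2D/4}=1/D\le s$. If $s=1$, the bound $(1+s^2)^{-D/2}\le s$ is trivial. By Lemma \ref{basic}(i) and (ii),
\[
\mathcal E_W(D)\le C\omega_W(s)\le C\sqrt{\log D}\,\omega_W(D^{-1/2}).
\]
For polytopes, use Theorem \ref{proper} instead.\hfill$\square$

\section{Applications}\label{sec4}
\subsection{Which families are tractable}
Theorems \ref{upper} and \ref{lower} are uniform in $W$, so they also apply when the decision problem grows.

\begin{Corollary}\label{dichotomy}
Let $\mathcal W$ be a family of compact convex sets, each contained in the unit ball of some $\R^d$.
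\begin{enumerate}
\item If $\sup_{W\in\mathcal W}\omega_W(s)\to0$ as $s\to0$, then for every fixed $\varepsilon>0$, excess cost $\varepsilon$ is achievable on $\mathcal W$ with time and samples polynomial in $(k,d)$ and one oracle call per decision. The algorithm has an SQ implementation with polynomial resources.
\item Otherwise, there is $\varepsilon_0>0$ such that no SQ algorithm achieves excess cost $\varepsilon_0$ on $\mathcal W$ with a number of queries and an inverse tolerance polynomial in $(k,d)$.
\end{enumerate}
\end{Corollary}
\begin{Proof}
In the first case, choose $s$, $D$ and $\eta$ in Theorem \ref{upper} as functions of $\varepsilon$. In the second case, by monotonicity the supremum exceeds some $\delta>0$ for all $s$. Suppose that the resources of the algorithm are bounded by $(kd)^m$. Apply Theorem \ref{lower} with $D=2m$, a set with $\omega_W(D^{-1/2})\ge\delta$, and a large $k\ge d$.
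\end{Proof}

\subsection{Standard decision problems}
In the next proposition, boxes, selections, trees, knapsacks and routes are scaled by $d^{-1/2}$. When item costs in $[-1,1]$ are scaled in the same way, excess cost $\varepsilon$ corresponds to an error of $\varepsilon$ per item. The relations $\asymp,\lesssim,\gtrsim$ hide absolute constants.

\begin{Proposition}\label{examples}
For $0<s\le1/2$ and $d\ge2$, the following bounds hold.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Feasible region & Shadow modulus & Case of Corollary \ref{dichotomy}\\
\midrule
Ellipsoids of diameter $2$ & $\omega_W\asymp s$ & tractable\\
Box $[-1,1]^d$ & $\omega_W\asymp\min(\sqrt s,s\sqrt d)$ & tractable\\
Rankings of $d$ items (scaled by $d^{-3/2}$) & $\omega_W\lesssim\sqrt s$ & tractable\\
Selections of $r$ out of $d$ items & $\omega_W\lesssim s^{1/4}$ & tractable\\
Spanning trees of any graph with $d$ edges & $\omega_W\lesssim(\log\frac1s)^{-1/2}$ & tractable\\
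Unit simplex with $d$ vertices & $\omega_W\asymp\min(1,ds)$ & intractable\\
A fractional knapsack with $d=4M$ items & $\omega^e_W\gtrsim\min(1,ds)$ & intractable\\
Routes in an acyclic network with $d=6M$ arcs & $\omega^e_W\gtrsim\min(1,ds)$ & intractable\\
One convex body in $\R^3$ & $\omega^e_W\ge1/2$ & intractable\\
\bottomrule
\end{tabular}
\end{center}
In the last three rows, the bound holds for a suitable instance and a suitable unit vector $e$.
\end{Proposition}
The proof is in Appendix \ref{app:examples}. By Theorems \ref{upper} and \ref{lower}, for $\varepsilon$ below an absolute constant and up to a factor $O(\log(1/\varepsilon))$, the exponent is $\varepsilon^{-2}$ for ellipsoids, $\min(\varepsilon^{-4},d\varepsilon^{-2})$ for boxes, and $d^2\varepsilon^{-2}$ for the simplex. The last three problems are hard even when the cost vector takes only two values.

For small $\varepsilon$, Theorem \ref{main} turns results on parametric programming into results on learning. On a $0/1$ polytope, each jump has length between $1$ and $\sqrt d$ before scaling. The largest number of breakpoints of a parametric shortest path in an acyclic network with $d$ arcs is $d^{\Theta(\log d)}$ \citep{Gusfield,Carstensen}. The worst network therefore has exponent $d^{\Theta(\log d)}/\varepsilon^2$ as $\varepsilon\to0$.

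For selections, perturbing a longest path makes every jump a single exchange. The exponent is thus $\Theta(b^2/(d\varepsilon^2))$ as $\varepsilon\to0$, where $b$ is the largest number of times that the set of the $r$ lowest among $d$ lines can change. Finding the order of $b$ is the planar $k$-set problem of discrete geometry; see \citet{Dey} and \citet{Toth}.

\section{Conclusion}\label{sec5}
Under arbitrary misspecification and Gaussian contexts, the cost of matching the best linear predictor is determined by one-parameter linear programming over the feasible region. A single procedure is nearly optimal for all regions. For some natural regions, including routing networks, no surrogate loss that is minimized through statistical queries can give a polynomial approximation scheme.

The result has several limits. The lower bound concerns SQ algorithms and is a worst case over cost distributions. In general it uses costs with noise of order one in each coordinate. If one requires $\norm{c}\le1$, it gives $\sup_e\omega_W^e$, which is within a factor $O(\sqrt d)$ of $\omega_W$ by averaging over $e$. The upper bounds use Gaussian contexts and predictors without an intercept. Finally, we do not know whether the factor $\sqrt{\log D}$ can be removed for all convex sets.

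\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.47788(2027)]{PTF} arXiv:2612.47788 (2027). Near-optimal independence for fooling Gaussian PTFs. Preprint.
\bibitem[Bennouna et~al.(2024)]{BZAO} Bennouna, O., Zhang, J., Amin, S., and Ozdaglar, A. (2024). Addressing misspecification in contextual optimization. arXiv:2409.10479.
\bibitem[Carstensen(1983)]{Carstensen} Carstensen, P. (1983). \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan.
\bibitem[Cheeger et~al.(1982)]{CGT} Cheeger, J., Gromov, M., and Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.}, 17.
\bibitem[Dey(1998)]{Dey} Dey, T. (1998). Improved bounds for planar $k$-sets and related problems. \emph{Discrete Comput. Geom.}, 19.
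\bibitem[Diakonikolas et~al.(2026)]{DIM} Diakonikolas, I., Iakovidis, G., and Ma, M. (2026). Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.
\bibitem[Diakonikolas and Kane(2026)]{DK} Diakonikolas, I. and Kane, D. (2026). Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191.
\bibitem[Diakonikolas et~al.(2021a)]{DKKTZ} Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C., and Zarifis, N. (2021a). Agnostic proper learning of halfspaces under Gaussian marginals. \emph{COLT}.
\bibitem[Diakonikolas et~al.(2021b)]{DKPZ} Diakonikolas, I., Kane, D., Pittas, T., and Zarifis, N. (2021b). The optimality of polynomial regression for agnostic learning under Gaussian marginals. \emph{COLT}. arXiv:2102.04401.
\bibitem[Diakonikolas et~al.(2017)]{DKS} Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
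\bibitem[Elmachtoub and Grigas(2022)]{EG} Elmachtoub, A. and Grigas, P. (2022). Smart ``predict, then optimize''. \emph{Management Science}, 68.
\bibitem[Feldman et~al.(2017)]{FGRVX} Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 64.
\bibitem[Gass and Saaty(1955)]{GS} Gass, S. and Saaty, T. (1955). The computational algorithm for the parametric objective function. \emph{Naval Res. Logist. Quart.}, 2.
\bibitem[Gusfield(1980)]{Gusfield} Gusfield, D. (1980). \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, UC Berkeley.
\bibitem[Huang and Gupta(2024)]{HG} Huang, M. and Gupta, V. (2024). Decision-focused learning with directional gradients. arXiv:2402.03256.
\bibitem[Kalai et~al.(2008)]{KKMS} Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. (2008). Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37.
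\bibitem[Kane(2011)]{Kane} Kane, D. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity}, 20.
\bibitem[Kearns(1998)]{Kearns} Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45.
\bibitem[Klivans et~al.(2008)]{KOS} Klivans, A., O'Donnell, R., and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. \emph{FOCS}.
\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Pesenti et~al.(2026)]{PSW} Pesenti, L., Slot, L., and Wiedmer, M. (2026). Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.
\bibitem[Sikora(2004)]{Sikora} Sikora, A. (2004). Riesz transform, Gaussian bounds and the method of wave equation. \emph{Math. Z.}, 247.
\bibitem[Tikhonov and Vasilyan(2026)]{TV} Tikhonov, S. and Vasilyan, A. (2026). Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.
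\bibitem[T\'oth(2001)]{Toth} T\'oth, G. (2001). Point sets with many $k$-sets. \emph{Discrete Comput. Geom.}, 26.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{rotation}}\label{app:rotation}
\begin{Proof}
Let $\theta=\arctan s\le\pi/4$ and $x_t=x\cos t+y\sin t$. The law of the triple $(x_{t-\theta},x_t,x_{t+\theta})$ does not depend on $t$. At $t=0$, its entries are positive multiples of $x-sy$, $x$ and $x+sy$. For $|t|<\pi/2$ we have $f_\Theta(x_t)=\psi(\tan t)$ almost surely, where $\psi(\tau)=w(\Theta x+\tau\Theta y)$ is a shadow path by Lemma \ref{regular}. It therefore suffices to show that every shadow path satisfies
\begin{equation}\label{arc}
\int_0^{1/2}\norm{\Delta_\theta^2(\psi\circ\tan)(t)}dt\le C\omega_W(s).
\end{equation}
All the angles involved lie in $I=[-\pi/4,\frac12+\pi/4]$, and $\tan(I)\subset[-4,4]$.

Let $g$ be the convolution of $\psi$ with the probability density $k_s(h)=(s-|h|)_+/s^2$. Almost everywhere,
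\[
g-\psi=\frac12\int k_s(h)\Delta_h^2\psi\,dh,\qquad
g'(\tau)=\frac1{s^2}\int_0^s\big(\psi(\tau+h)-\psi(\tau-h)\big)dh,\qquad
g''=\frac{\Delta_s^2\psi}{s^2}.
\]
Hence $\int_{-4}^4\norm{g-\psi}\le4\omega_W(s)$, $\norm{g'}\le R/s$, and $\int_{-4}^4\norm{g''}\le8\omega_W(s)/s^2$.

Since $\tan'\ge1$, the contribution of $\psi-g$ to \eqref{arc} is at most $16\omega_W(s)$. The first two derivatives of $\tan$ are bounded on $I$, so the contribution of $g$ is at most
\[
\theta^2\int_I\norm{(g\circ\tan)''}\le Cs^2\int_{-4}^4\big(\norm{g''}+\norm{g'}\big)\le C\big(\omega_W(s)+Rs\big).
\]
Finally, $Rs\le\omega_W(s)$ by Lemma \ref{basic}(ii).
\end{Proof}

\subsection{Proof of Lemma \ref{rough}}\label{app:rough}
We first prove an inverse inequality of a type that is classical in approximation theory. In this subsection, $\norm{\cdot}_1$ is the $L^1$ norm for Lebesgue measure on $\R$.

\begin{Lemma}\label{inverse}
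There is an absolute constant $C_0\ge1$ such that the following holds. Let $D\ge1$, $B=C_0\sqrt D$ and $0<h\le1/B$. For every bounded measurable $\phi$, the function $u=\phi\gamma$ satisfies
\[
\norm{\Delta_h^2u}_1\le C\Big(E_D(\phi)+(hB)^2\big\|\Delta_{1/B}^2u\big\|_1+2^{-D}\norm{u}_1\Big).
\]
\end{Lemma}
\begin{Proof}
We use the following standard fact. If $m$ and $m'$ belong to $L^2(\R)$, then $m$ is the Fourier transform of an integrable function. Consequently, the Fourier multiplier $m(\cdot/B)$ has norm at most $C(\norm{m}_{L^2}+\norm{m'}_{L^2})$ on $L^1$, for every $B>0$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $V$ be the operator with multiplier $\chi(\cdot/B)$.

\textbf{Step 1: low frequencies.} For $t=hB\in(0,1]$, the functions
\[
m_t(\zeta)=\chi(\zeta)\left(\frac{\sin(t\zeta/2)}{t\sin(\zeta/2)}\right)^2
\]
are supported in $[-2,2]$, and they and their derivatives are bounded uniformly in $t$. The operator $\Delta_h^2V$ is the composition of $t^2\Delta^2_{1/B}$ with the multiplier $m_t(\cdot/B)$. Therefore $\norm{\Delta_h^2Vu}_1\le Ct^2\|\Delta_{1/B}^2u\|_1$.

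\textbf{Step 2: high frequencies.} The function $m(\zeta)=(1-\chi(2\zeta))/(i\zeta)$ and its derivative belong to $L^2$. Let $C_1$ bound the norm of the corresponding multiplier. Since $i\zeta m(\zeta)=1$ wherever $\chi(\zeta)\neq1$, we have $1-\chi=(1-\chi)(i\zeta m)^D$. Hence every Schwartz function $g$ satisfies
\[
\norm{g-Vg}_1\le C(C_1/B)^D\big\|g^{(D)}\big\|_1 .
\]
Take $g=p\gamma$ with $\deg p\le D$. The identity $(H_j\gamma)'=-\sqrt{j+1}\,H_{j+1}\gamma$ gives $\|g^{(D)}\|_1\le(2D)^{D/2}\norm{p}_{L^2(\gamma)}$. Hypercontractivity states that $\norm{p}_{L^4(\gamma)}\le3^{D/2}\norm{p}_{L^2(\gamma)}$ \citep[Chapters 9 and 11]{OD}. With H\"older's inequality, it gives $\norm{p}_{L^2(\gamma)}\le3^D\norm{g}_1$. For $C_0\ge6\sqrt2\,C_1$, we obtain $\norm{g-Vg}_1\le C2^{-D}\norm{g}_1$. It follows that
\[
\norm{u-Vu}_1\le C\norm{u-g}_1+C2^{-D}\norm{g}_1\le C\norm{u-g}_1+C2^{-D}\norm{u}_1 .
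\]
Take the infimum over $p$, and use $\norm{\Delta_h^2u}_1\le4\norm{u-Vu}_1+\norm{\Delta_h^2Vu}_1$.
\end{Proof}

\noindent\textbf{\textit{Proof of Lemma \ref{rough}.}}
Let $B=C_0\sqrt D$ and $\Omega=\omega^\xi(1/B)$. By Lemma \ref{basic}(i), $\Omega\ge\omega^\xi(D^{-1/2})/C_0$. For a path $\psi$, write $e_D(\psi)=\E_\xi E_D(\xi^\top\psi)$. We may assume $R_\xi>0$.

\textbf{Step 1: a single jump.} We recall why $E_D(\mathrm{sign})\ge\kappa/\sqrt D$. For $u=\mathrm{sign}\cdot\gamma$ and $h\le1$, we have $2\gamma(1)h\le\norm{\Delta_h^2u}_1\le Ch$. The lower bound comes from the interval $(0,h)$, and the upper bound holds because $u$ has bounded variation. Lemma \ref{inverse}, with $hB$ a small constant, gives the claim for large $D$. Monotonicity of $E_D$ gives it for all $D$.

There is a vector $b$ such that $\pm b$ have unique optima and $\norm{w(b)-w(-b)}_\xi\ge R_\xi/2$. For the first law of $\xi$, take $b$ along a Euclidean diameter. For the second, take a generic $b$ close to $e$. The pair $(-b/2,b)$ shows that $\omega^\xi(s)\ge sR_\xi/2$ for $s\le1$. For the pair $(0,b)$, every $\psi_r$ is a step at $z=0$, so
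\begin{equation}\label{step}
e_D(\psi_r)\ge\kappa R_\xi/B\quad\text{for all }r\in[1,2].
\end{equation}

\textbf{Step 2: an inequality for all paths.} Let $\psi$ be any shadow path. Fix $w_0\in W$, and put $\phi=\xi^\top(\psi-w_0)$ and $u=\phi\gamma$. Then
\[
\Delta_h^2u(z)-\gamma(z)\Delta_h^2\phi(z)=\sum_{\pm}\phi(z\pm h)\big(\gamma(z\pm h)-\gamma(z)\big).
\]
Since $\E_\xi|\phi(z)|\le R_\xi$ for every $z$, the $L^1$ norm of the right side has mean at most $ChR_\xi$. Splitting $\R$ into unit intervals also gives $\int\|\Delta^2_{1/B}\psi\|_\xi\,\gamma\le C\Omega$. We apply Lemma \ref{inverse}, average over $\xi$, and use $2^{-D}\le C/B$. For an absolute constant $C_2$ and all $h\le1/B$, this yields
\begin{equation}\label{allpaths}
\int_\R\norm{\Delta_h^2\psi}_\xi\gamma\le C_2\Big(e_D(\psi)+(hB)^2\Omega+R_\xi/B\Big).
\end{equation}

\textbf{Step 3: choosing the path.} Let $\theta=\min(1/2,\gamma(2)/(16C_2))$. By Lemma \ref{basic}(i), $\omega^\xi(\theta/B)\ge\theta\Omega$. Hence there are a regular pair $(a,b)$, with path $\psi$, and a step $h_0\le\theta/B$ such that $\int_0^1\|\Delta_{h_0}^2\psi\|_\xi\ge\theta\Omega/2$. For $r\in[1,2]$, we have $\psi_r(z)=\psi(z/r)$ almost everywhere. Apply \eqref{allpaths} to $\psi_r$ with $h=rh_0$, and restrict the integral to $[0,r]$:
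\[
\frac{\gamma(2)\theta}{2}\,\Omega\le C_2\Big(e_D(\psi_r)+4\theta^2\Omega+R_\xi/B\Big).
\]
By the choice of $\theta$, the term $4C_2\theta^2\Omega$ is at most half of the left side. So $\Omega\le C_3(e_D(\psi_r)+R_\xi/B)$ for all $r\in[1,2]$, with an absolute constant $C_3$. If $R_\xi/B\le\Omega/(2C_3)$, this pair has the required property. Otherwise the pair in \eqref{step} has it.\hfill$\square$

\subsection{Proof of Theorem \ref{lower}}\label{app:lower}
\begin{Proof}
We prove the bound $\kappa\,\omega^\xi(D^{-1/2})$ with costs distributed as $\xi$. The two laws of $\xi$ give the two statements. We may assume $R_\xi>0$.

\textbf{Step 1: the distributions.} Let $(a,b)$ be given by Lemma \ref{rough} for degree $8D$, and let $f(r,z)=w(ra+zb)$. In $L^1$ of the standard Gaussian measure on $\R^2$, let $Y$ be the subspace of functions $\sum_{j\le8D}g_j(r)H_j(z)$ with integrable $g_j$. Let $A_\xi$ be the distance from $\xi^\top f$ to $Y$. Restricting the integral to $r\in[1,2]$ and using Lemmas \ref{rough} and \ref{basic}(i), we get
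\begin{equation}\label{adv}
A:=\E_\xi A_\xi\ge\kappa\,\omega^\xi(D^{-1/2})\ge\kappa R_\xi/(2\sqrt D).
\end{equation}
By the Hahn--Banach theorem, for each of the finitely many values of $\xi$ there is a function $h_\xi$ with $|h_\xi|\le1$ that annihilates $Y$ and satisfies $\E(h_\xi\,\xi^\top f)=-A_\xi$. We can choose $h_{-\xi}=-h_\xi$.

Under $P_0$, let $x$ be standard Gaussian and let $c$ be an independent copy of $\xi$. For a unit vector $v\in\R^k$ with $v_1=0$, set $G_v(x,c)=h_c(x_1,v^\top x)$, and let $P_v$ have density $1+G_v$ with respect to $P_0$. Since $\E_\xi h_\xi=0$, the context remains standard Gaussian. For a unit vector $u$, the conditional mean satisfies $u^\top\mu(x)=\E_\xi(h_\xi\,u^\top\xi)\le\norm{u}_\xi\le1$. Thus $P_v$ satisfies Assumption \ref{ass}. The predictor $\Theta x=x_1a+(v^\top x)b$ is regular, and its loss under $P_v$ is $-A$. Hence $\beta^\star\le-A$.

\textbf{Step 2: near orthogonality.} For almost every $r$, the function $h_\xi(r,\cdot)$ has no Hermite component of degree at most $8D$. Since $\E(H_i(v^\top x)H_j(v'^\top x))=\mathbf 1_{i=j}(v^\top v')^j$, we obtain
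\[
|\E_0(G_vG_{v'})|\le|v^\top v'|^{8D+1}.
\]
For large $k$, a random choice gives a set $\mathcal V$ of at least $e^{\kappa\sqrt k}$ such vectors, with $|v^\top v'|\le k^{-1/4}$ for $v\neq v'$. With $\nu=k^{-D}$ and $k\ge16$, the correlations between distinct members are then at most $\nu^2/2$.

Let $\E_0\phi^2\le1$, and suppose that $m$ vectors $v\in\mathcal V$ satisfy $|\E_0(\phi G_v)|>\nu$. Summing the corresponding $G_v$ with suitable signs and applying the Cauchy--Schwarz inequality gives $m^2\nu^2\le m+m^2\nu^2/2$. So $m\le2/\nu^2$.

\textbf{Step 3: the algorithm.} Under $P_v$, answer a query $\phi$ by $\E_0\phi$ whenever this is valid, and exactly otherwise. Fix the random bits of the algorithm. Consider the run in which every answer is $\E_0\phi$. It has $Q\le\exp(k^{1/3})$ queries and returns some policy $\pi$. Fix $w_0\in W$, and add to the list of queries the function
\[
\phi_\pi=c^\top(\pi(x)-w_0)/(2R_\xi),
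\]
which satisfies $\E_0\phi_\pi^2\le1$. By Step 2, for all but $2(Q+1)k^{2D}$ vectors $v$, this run is the actual run under $P_v$ and $|\E_0(\phi_\pi G_v)|\le\nu$.

We have $\E_0(c^\top\pi)=0$. We also have $\E_0(G_v\,c^\top w_0)=0$, because $h_\xi$ annihilates constants. For these $v$, the cost of $\pi$ is therefore at least $-2R_\xi\nu$. By \eqref{adv}, its excess cost is at least $A-2R_\xi\nu\ge A/2$ when $k\ge k_0(D)$. For such $k$, the exceptional vectors form less than a third of $\mathcal V$. Averaging over the random bits gives one $v$ for which the excess cost is at least $A/2$ with probability at least $2/3$.
\end{Proof}

\subsection{Proof of Theorem \ref{proper}}\label{app:proper}
\begin{Proof}
Write $\Lambda=\Lambda(W)$, and let $v_1,\dots,v_N$ be the vertices. For a closed set $Z\subset\R^k$, let $Z_u$ be its closed Euclidean $u$-neighborhood.

\textbf{Step 1: the smoothing operator.} Let $K_u$ multiply $H_\alpha$ by $\cos(u\sqrt{|\alpha|})$. It is a self-adjoint contraction of $L^2(\gamma)$ that fixes constants. It solves the wave equation $\partial_u^2g=\sum_i\partial_i^2g-x^\top\nabla g$ with zero initial velocity. We use finite speed of propagation \citep{CGT,Sikora}: if $g\in L^2(\gamma)$ vanishes outside a closed set $Z$, then $K_ug$ vanishes outside $Z_{|u|}$.

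Let $\zeta$ be a random variable with density proportional to $(\sin(t/4)/t)^4$. It has a finite second moment, and its characteristic function vanishes outside $[-1,1]$. As in \citet{PTF}, the operator $S=\E_\zeta K_{\zeta/\sqrt D}$ is then a self-adjoint contraction whose range consists of polynomials of degree at most $D$.

Let $u>0$, and suppose that an indicator $\mathbf 1_A$ is almost everywhere constant on each open ball that misses a closed set $Z$. By finite speed of propagation, $K_u\mathbf 1_A=\mathbf 1_A$ outside $Z_u$, and $K_u\mathbf 1_A=K_u\mathbf 1_{A\cap Z_{3u}}$ on $Z_u$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{wave}
\E|\mathbf 1_A-K_u\mathbf 1_A|\le\gamma(Z_u)+\sqrt{\gamma(Z_u)\gamma(Z_{3u})}\le2\gamma(Z_{3u}).
\end{equation}

\textbf{Step 2: walls and shadow length.} Let $\Theta$ be regular and $f=f_\Theta$. The full-dimensional cones among $A_i=\{x:v_i\in W^\star(\Theta x)\}$ cover $\R^k$ and have disjoint interiors. For two such cones, call $F_{ij}=A_i\cap A_j$ a wall if it has dimension $k-1$. Let $p_{ij}$ be its standard Gaussian measure within its hyperplane. There it is defined by at most $N$ inequalities, so its $u$-neighborhood in the hyperplane has measure at most $p_{ij}+Nu$. Therefore
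\begin{equation}\label{tube}
\gamma\big((F_{ij})_u\big)\le u(p_{ij}+Nu).
\end{equation}

For independent standard Gaussian $x,y$, the line $x+\tau y$ meets this hyperplane once, at a point whose direction is uniform in the hyperplane. It thus crosses $F_{ij}$ with probability $p_{ij}$. Almost surely it avoids all faces of codimension two, so each crossing is a separate jump of the shadow path of $(\Theta x,\Theta y)$. Taking the expected length of this path gives
\begin{equation}\label{crofton}
\sum_{\text{walls}}p_{ij}\norm{v_i-v_j}\le\Lambda .
\end{equation}

Fix $g\in\R^d$, and apply \eqref{wave} to $A=\{g^\top f>t\}$. We can take for $Z$ the union of the walls $F_{ij}$ such that $t$ lies between $g^\top v_i$ and $g^\top v_j$, because faces of codimension two do not disconnect a ball. Integrating over $t$ and using \eqref{tube}, we get
\[
\E|g^\top(f-K_uf)|\le\sum_{\text{walls}}|g^\top(v_i-v_j)|\,(6up_{ij}+18Nu^2).
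\]
Averaging over a standard Gaussian $g$ turns the absolute values on both sides into Euclidean norms, with the same constant. By \eqref{crofton}, $\E\norm{f-K_uf}\le6u\Lambda+9N^3Ru^2$. Since $R\le\Lambda$ and $D\ge N^6$, it follows that $\E\norm{f-Sf}\le C\Lambda/\sqrt D$.

Let $q=S\sum_{|\alpha|\le D}\hat\mu_\alpha H_\alpha$ and $J(\Theta)=\E(q^\top f_\Theta)$. By \eqref{estimate}, $\E\norm{q-S\mu}^2\le\eta^2$, and so $\E\norm{q}^2\le4$. Since $S$ is self-adjoint, every regular $\Theta$ satisfies
\begin{equation}\label{proxy}
|\ell_P(\Theta)-J(\Theta)|\le C\Lambda/\sqrt D+\eta .
\end{equation}
It remains to minimize $J$, which requires no further data.

\textbf{Step 3: reducing the dimension.} We adapt the argument of \citet{DKKTZ}. The matrix $M=\sum_{i=1}^d\E(\nabla q_i\nabla q_i^\top)$ can be computed from the coefficients of $q$, and its trace is at most $4D$. Let $U$ be spanned by its eigenvectors with eigenvalue above $\eta^2/d$. Extend $U$ by $d$ further dimensions to a subspace $U'$, or take $U'=\R^k$ if this is impossible. Then $p:=\dim U'\le4Dd/\eta^2+d$.

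Let $\Theta$ be regular, and let $V$ be the projection of its row space on $U^\perp$, so that $\dim V\le d$. Let $\E_V$ denote averaging over the coordinates in $V$. Then $\E_Vf_\Theta$ equals $\bar f$, the conditional expectation of $f_\Theta$ given the projection of $x$ on $U$. The Gaussian Poincar\'e inequality gives
\[
|J(\Theta)-\E(q^\top\bar f)|=\big|\E\big((q-\E_Vq)^\top f_\Theta\big)\big|\le\big(\operatorname{tr}M|_V\big)^{1/2}\le\eta .
\]
Choose an orthogonal map $O$ that fixes $U$ pointwise and sends $V$ into $U'$. The regular matrix $\Theta O^\top$ has its rows in $U'$, and it has the same conditional expectation $\bar f$. Hence $J(\Theta O^\top)\le J(\Theta)+2\eta$.

\textbf{Step 4: searching in $U'$.} Draw $m$ standard Gaussian points $x^1,\dots,x^m$, and let
\[
\hat J(\Theta)=\frac1m\sum_{l=1}^mq(x^l)^\top w(\Theta x^l),
\]
with ties broken by the index of the vertex. The matrices with rows in $U'$ form a space of dimension $dp$. On this space, the $m$ decisions are determined by the signs of the linear forms $(v_i-v_j)^\top\Theta x^l$, which have at most $(CmN^2)^{dp}$ sign patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums give
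\[
\E\sup_\Theta|\hat J(\Theta)-J(\Theta)|\le C\sqrt{dp\log(CmN^2)/m}.
\]
For $m$ polynomial in $(d,p,N,1/\eta)$, the supremum is at most $\eta$ with probability $9/10$.

Enumerate the open cells of this hyperplane arrangement, in time $(mN)^{O(dp)}$, and return a point $\hat\Theta$ of the cell with the smallest $\hat J$. It is regular, because $\hat\Theta^\top(v_i-v_j)\ne0$ for all $i\ne j$. A fixed regular near-minimizer of $J$ with rows in $U'$ almost surely has unique optima on the sample, so some open cell makes the same decisions. Thus $\hat\Theta$ minimizes $J$ over regular matrices up to $C\eta$, and \eqref{proxy} completes the proof.
\end{Proof}

\subsection{Proof of Proposition \ref{examples}}\label{app:examples}
\begin{Proof}
Selections and knapsacks were treated in Example \ref{ex2}. For upper bounds we use Lemma \ref{basic}(ii) and
\[
\omega_W(s)\le2\sup_{h\le s}\sqrt{Q(h)},\qquad Q(h)=\sup_\psi\int_0^1\norm{\psi(\tau+h)-\psi(\tau)}^2d\tau .
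\]

\textbf{Ellipsoids.} Let $W$ be the image of the unit ball under a matrix $A$ of norm $1$. Then $w(\tilde c)=-AA^\top\tilde c/\|A^\top\tilde c\|$. A shadow path is either a single jump or the image under $A$ of part of a half great circle. So $\Lambda(W)\le\pi$.

\textbf{Boxes.} Each coordinate changes at most once along a path. Hence $Q(h)\le4h$ and $\Lambda(W)\le2\sqrt d$. Conversely, split the coordinates into $m=\min(d,\lceil1/s\rceil)$ groups of size at least $d/(2m)$, and give group $i$ the cost $\tau-(i-\frac12)/m$. Then \eqref{zigzag} applies with $J=\sqrt{2/m}$.

\textbf{Rankings.} Here $W$ is the convex hull of the permutations of $d^{-3/2}(1,\dots,d)$. If $j$ pairs change order, the ranks change by at most $2j$ in total, and each rank changes by at most $d$. The squared distance is thus at most $2j/d^2$. Each pair changes order at most once, so $Q(h)\le h$.

\textbf{Spanning trees.} Replace each vertex of degree $m$ by a path of $m$ vertices, each meeting one original edge. The new graph has $2d$ vertices and maximum degree at most $3$. Order its edges by putting the new edges first and then the original edges by cost, with ties broken by index. Kruskal's algorithm returns the new edges together with a minimum spanning tree of the original graph.

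Fix an integer $m\ge1$. Call a tree edge \emph{local} if one of the two components that it joins, at the time it is added, has at most $m$ vertices. At most $2d/m$ tree edges are not local, since each merges two components with more than $m$ vertices. Whether an edge is a local tree edge depends only on its comparisons with the edges that meet a vertex within distance $m-1$ of its endpoints. There are at most $2^{m+3}$ such edges, and each comparison changes at most once along a path. Hence $Q(h)\le4/m+2^{m+3}h$. Take $m=\lceil\frac12\log_2(1/s)\rceil$.

\textbf{Simplex.} A path visits each vertex at most once, so $\Lambda(W)\le\sqrt2(d-1)$. Conversely, give vertex $i$ the cost $t_i^2-2t_i\tau$ with $t_i=(i-1)/(d-1)$. The optimum is the vertex whose $t_i$ is nearest to $\tau$, and \eqref{zigzag} applies with $m=d-1$ and $J=\sqrt2$.

\textbf{Routing.} Take layers $0,\dots,M$ of two nodes each, with two straight arcs and two crossing arcs between consecutive layers. The source is a node of layer $0$. Join the two nodes of layer $M$ to the sink by two disjoint roads of $M$ arcs each. Give the crossing arcs entering layer $i$ the cost $(i-\frac12)/M-\tau$, and give all other arcs cost $0$. The shortest route crosses exactly where the cost is negative, so its final road changes at each point $(i-\frac12)/M$. Let $e$ be the normalized difference of the indicators of the two roads. Then \eqref{zigzag} applies to $\omega_W^e$ with $m=M$ and $J=1/\sqrt3$.

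\textbf{A body in $\R^3$.} For $j\ge1$ and $0\le i<j$, let $t_{ji}=2^{-j}(1+i/j)$. Let $W$ be the closed convex hull of the points $\frac12(t_{ji},t_{ji}^2,(-1)^i)$. For $t>0$, the cost $(-2t,1,0)$ selects the point whose $t_{ji}$ is nearest to $t$, and the optimum is unique for all but countably many $t$. Fix $j\ge4$ and put $t=2^{-j}(1+\tau)$. The third coordinate of the path jumps by $1$ at $\tau=(i+\frac12)/j$ for $1\le i\le j-2$. Each of these jumps is at distance at least $1/j$ from every other jump. With $e=(0,0,1)$, Lemma \ref{basic}(iv) gives $\omega_W^e(1/(2j))\ge(j-2)/j\ge1/2$. Since $j$ is arbitrary and the modulus is nondecreasing, $\omega_W^e(s)\ge1/2$ for all $s>0$.
\end{Proof}

\end{document}
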